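# The SLO Tax of Continuous Batching: Token-Latency Quantiles and Minimum Bandwidth for Memory-Bound LLM Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decode stage of a large language model (LLM) service contains a feedback loop. A larger key-value (KV) cache lengthens an iteration, and a longer iteration lets more requests join the batch. Existing provisioning formulas approximate this loop using mean values. In this paper, we analyze it without approximation, for Poisson arrivals to one bandwidth-bound pool with no batch cap. We first prove two-sided bounds on the upper quantiles of the iteration time seen by arriving requests. The bounds have absolute constants, and hold at every stable load for every workload with finite mean work. They match up to a constant factor in the violation probability $\varepsilon$ and a factor $O(\log(1/\varepsilon))$ in latency. We then study the bandwidth needed beyond the stability threshold to meet a per-request service level objective (SLO) on the time per output token. As the arrival rate $\lambda$ grows, this *SLO tax* converges to an explicit constant if the work per request has finite variance. For full attention with independent power-law input and output lengths, we determine its order of growth outside two boundary cases. With light-tailed inputs and output tail index $\beta$, the order is $1$ for $\beta>4$, $\lambda^{2-\beta/2}$ for $3<\beta<4$, and $\lambda^{1/(\beta-1)}$ for $2<\beta<3$.

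## I. Introduction

Reasoning and agentic applications have made the contexts served by large language models (LLMs) long and highly variable. Providers must still meet service level objectives (SLOs), such as a bound on the 95th percentile of the time per output token (TPOT). Disaggregated systems run the prefill and decode stages on separate resource pools [2], so that each pool can be sized for its own objective. The basic planning question is how much hardware a given workload and SLO require.

Liu, Yu, Gao, and Zhang [1] posed this question analytically. They call the resources needed beyond the stability condition the *SLO tax*, and observe that heavy-tailed workloads increase it. Their prefill and transfer stages are classical queues. Their decode stage is different, because the duration of an iteration is affine in the key-value (KV) cache of the batch, and this duration determines how many requests join next. They approximate the batch by a fixed number of independent contexts. They then estimate that number from a recursion in which outputs are exponential and each context is replaced by its mean.

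These approximations leave out the congestion caused by an individual long request. Such a request slows the pool, the requests that accumulate slow it further, and the effect can last long after the request has left. It is therefore unclear which workload statistics determine the latency quantiles, and whether the tax is a fixed cost, a square-root margin, or a fraction of the whole pool. We answer these questions for the decode model of [1].

### A. Related Work

Analyses of LLM serving have established stability conditions [3] and fluid-based scheduling guarantees [4], and measurements support an affine iteration time [5], [6]. Apart from [1], the closest latency model is that of Ramani and Tantawi [6]. It gives every request the average length and predicts mean latencies from a birth-death chain. GAUSS [7] estimates latency distributions by Monte Carlo sampling. Neither proves bounds on latency quantiles.

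Our starting point is a branching representation, which is a classical device. Grishechkin [8] used it for processor sharing with job-dependent weights, and Resing [9] used it for polling systems, where gamma heavy-traffic limits are known [10]. Indexed by iterations, our process is a discrete-time Hawkes process with random kernels [11], [12]. Lemma 1 below is the standard transform computation for such processes, and Theorem 2(a) is the counterpart of the known gamma limits.

For heavy tails, Boxma and Cohen [13] obtained Mittag-Leffler limits for the single-server waiting time. There are also limit theorems for Hawkes processes with long memory [14], heavy-tailed marks [15], or both at criticality [16]. These are asymptotic results under specified tail assumptions. Truncation inequalities of Fuk–Nagaev type [17], [18] are non-asymptotic, but concern independent increments. We know of no earlier two-sided quantile estimate for the present process that is uniform over loads and kernel distributions.

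### B. Contributions

We assume Poisson arrivals, a bandwidth-bound iteration time, and one batch that contains every active request. The contributions are as follows.

- We bound the upper quantiles of the iteration time seen by arrivals, from above and below, in terms of the solution of one linear renewal equation (Theorem 1). Only a finite mean work per request is needed. Input and output lengths may be arbitrarily dependent.
- We find the sharp asymptotic SLO tax for per-request TPOT in two cases (Theorem 3). It is an explicit constant when the work has finite variance. It is an explicit multiple of $\lambda^{2-a}$ when the work has a power tail of index $a\in(1,2)$ and is performed at a finite mean age.
- For full attention, we find the order of the tax in a power-law regime where that mean age is infinite. This gives the phase diagram for independent power-law input and output lengths, apart from two boundary cases (Corollary 1).

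*Notations:* Deterministic sequences and profiles vanish at negative indices. We write $*$ for convolution, $\|\cdot\|$ for the $\ell^1$ norm, and $\mathbf 1_n$ for the unit impulse at $n$. The expectation of $X$ on an event $E$ is $\mathbb E[X;E]$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the arrival rate or capacity. Convergence in distribution is denoted by $\Rightarrow$.

## II. Preliminaries

### A. Continuous Batching and KV Cache

In each iteration, the decode pool reads the model weights and the KV cache of every active request. It then emits one token per request [19]. We measure data in units of the KV cache of one token. The weights have size $\Omega>0$, and the pool has total memory bandwidth $C$.

A request with output length $L_{\rm o}\ge1$ is described by its *profile* $h$, where $h_j$ is the amount read for its $j$-th output token. We assume that $h_j\ge1$ for $1\le j\le L_{\rm o}$ and that $h_j=0$ otherwise. The *work* of the request is $H=\sum_jh_j$. Under *full attention* with input length $L_{\rm i}$,

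$$h_j=L_{\rm i}+j\quad(1\le j\le L_{\rm o}),\qquad H=L_{\rm i}L_{\rm o}+\tfrac12L_{\rm o}(L_{\rm o}+1).$$

Other profiles describe sliding-window attention, hybrid attention, or additive computation costs. A *workload* is any distribution of $h$ with $\mathbb EH<\infty$.

### B. Renewal Sequences

Define

$$\phi_j=\frac{\mathbb Eh_j}{\mathbb EH},\qquad m=\sum_jj\phi_j\in[1,\infty],\qquad u=\sum_{k\ge0}\phi^{*k}.$$

Thus $m$ is the mean age, in iterations, at which work is performed. The distribution $\phi$ is aperiodic because $\phi_1>0$, and $0\le u_j\le1$. We use two known results.

- **(R1)** If $m<\infty$, then $u_j\to1/m$ [20].
- **(R2)** If $\phi_j\sim cj^{-1-\gamma}$ with $c>0$ and $0<\gamma<1$, then $u_j\sim c'j^{\gamma-1}$ for some $c'>0$ [21], [22].

## III. System Model

### A. Branching Decode Model

Requests arrive as a Poisson process of rate $\lambda$ and have independent, identically distributed profiles. A request arriving during iteration $n$ adds $h_j$ to iteration $n+j$. Let $X_n$ be $\Omega$ plus all contributions to iteration $n$. This iteration lasts $X_n/C$, even if the batch is empty. This is the recursion of [1, Appendices C and D], with the actual contexts in place of their means. Put

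$$r=\lambda/C,\qquad \rho=r\,\mathbb EH,\qquad \delta=1-\rho.$$

We always impose the stability condition $\delta>0$.

Call a request a *root* if it arrives while the weights are being read. Call it a *child* of another request if it arrives while that request's cache is being read. Each iteration has a Poisson number of roots with mean $r\Omega$. At age $j$, a request has a Poisson number of children with mean $rh_j$.

The steady state is obtained by placing roots in all iterations $n\in\mathbb Z$. It is the increasing limit of systems started empty at iteration $-k$. It is ergodic, because the families rooted in different iterations are independent and identically distributed up to a shift.

Define

$$U=\sum_{k\ge0}\rho^k\phi^{*k},\qquad y=h*U.\tag{1}$$

The *response* $y$ solves $y=h+\rho\,\phi*y$. Hence, given $h$, the value $y_j$ is the mean load that a request and its descendants create $j$ iterations after its arrival. Since $U\le u\le1$ and $\|U\|=1/\delta$, we have

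$$y_j\le H,\qquad \|y\|=H/\delta,\qquad \mu:=\mathbb EX_0=\Omega/\delta.\tag{2}$$

### B. Service Metrics

- **Iteration time seen by arrivals.** Long iterations receive proportionally more arrivals. We therefore define $\Pr^*(E)=\mathbb E[X_0;E]/\mu$. Then $\Pr^*(X_0>C\tau)$ is the fraction of requests that arrive during an iteration longer than $\tau$. It is also the fraction of time spent in such iterations. The corresponding latency quantile is $q_\varepsilon/C$, where
$$q_\varepsilon=\inf\{x:\Pr{}^*(X_0>x)\le\varepsilon\}.$$
- **Per-request TPOT.** Let $R$ be the average duration of the iterations in which a typical request produces its tokens. Probabilities for $R$ are long-run fractions of requests. Our results also hold if the average is replaced by the minimum, the maximum, or any value between them.

### C. Problem Formulation

Fix a workload, $\Omega$, a threshold $\tau>0$, and a violation probability $\varepsilon\in(0,1)$. Treating $C$ as continuous, we define the SLO tax by

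$$\Delta^\star(\lambda)=\inf\{C-\lambda\mathbb EH:\ C>\lambda\mathbb EH,\ \Pr(R>\tau)\le\varepsilon\}.$$

The minimum decode bandwidth is then $\lambda\mathbb EH+\Delta^\star(\lambda)$.

## IV. Analysis

### A. Exact Law

**Lemma 1.** *For a finitely supported sequence $f\ge0$, define $v$ recursively by*

$$v_j=f_j+r\,\mathbb E\big[1-e^{-(h*v)_j}\big],\qquad j\ge0.$$

*Then $\mathbb E\exp(-\sum_jf_jX_{-j})=e^{-\Omega\|v\|}$.*

The proof is in Appendix A. The lemma determines the law of the process, but the recursion is nonlinear and does not show what controls the tail.

### B. Latency Quantiles for Arbitrary Workloads

The linear response (1) turns out to be enough. For $x>0$, let

$$J(x)=r\sum_j\mathbb E[y_j;\,y_j>x],\qquad A(x)=r\sum_j\mathbb E\Big[y_j\min\Big(1,\frac{y_j}{x}\Big)\Big]=\frac1x\int_0^xJ(z)\,dz.$$

Both functions decrease to zero, and $J\le A$. Define

$$x_\varepsilon=\inf\{x\ge\Omega/\delta:\ A(x)\le1,\ J(x)\le\varepsilon\}.$$

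The three conditions correspond to three sources of latency: weight reading, the accumulation of many moderate responses, and a single large response.

**Theorem 1.** *For every workload, every $\Omega>0$, every $\rho\in(0,1)$, and every $0<\varepsilon\le1/10$,*

$$\frac1{10}\,x_{2\varepsilon}\ \le\ q_\varepsilon\ \le\ 40\log\Big(\frac6\varepsilon\Big)\,x_{\varepsilon/8}.$$

*Moreover, if $x\ge\Omega/\delta$ and $A(x)\le1/4$, then*

$$\Pr{}^*(X_0>tx)\le3e^{-t/8}+4J(x)\qquad(t>0).\tag{3}$$

*For every $x>0$,*

$$\Pr{}^*(X_0>\eta x)\ge(1-\eta)\frac{J(x)}{1+J(x)}\qquad(0<\eta<1).\tag{4}$$

The proof is in Appendices B and C. The constants have not been optimized.

### C. High Utilization

We now fix the workload and $\Omega$, and let $\delta\to0$. Let $\mathsf G_k$ be a gamma variable with shape $k$ and unit scale. Let $\mathsf M_b$, for $0<b<1$, be a Mittag-Leffler variable with Laplace transform $1/(1+\vartheta^b)$. Both have positive densities on $(0,\infty)$.

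**Theorem 2.** *Let $Y$ denote either $CR$, or $X_0$ under $\Pr^*$. The following hold as $\delta\to0$.*

*(a) Suppose $\mathbb EH^2<\infty$, and put $\sigma=\mathbb EH^2/(2\mathbb EH)$. Then $m<\infty$ and*

$$\delta Y\Rightarrow\frac{\sigma}{m}\,\mathsf G_{1+\Omega m/\sigma}.$$

*(b) Suppose $m<\infty$ and $\Pr(H>x)\sim cx^{-a}$ with $c>0$ and $1<a<2$. Put $\sigma=c\,\Gamma(2-a)/((a-1)\mathbb EH)$. Then*

$$m(\delta/\sigma)^{1/(a-1)}\,Y\Rightarrow\mathsf M_{a-1}.$$

*(c) Suppose attention is full and $\Pr(H>x)\asymp x^{-a}$ as $x\to\infty$, with $1<a<2$. Suppose also that either $m<\infty$, in which case put $\gamma=1$, or $\phi_j\sim cj^{-1-\gamma}$ with $c>0$ and $0<\gamma<1$. Put*

$$\kappa=\frac1{a-1}-\frac{1-\gamma}{\gamma}.$$

*Then $\kappa>1$, and both $\delta^\kappa Y$ and its reciprocal are tight.*

The proof is in Appendices D and E.

**Remark 1.** The logarithm cannot be removed from the upper bound in Theorem 1. In case (a), (2) gives $A(x)\le2\sigma/(\delta x)$ and $J(x)\le(r/\delta)\mathbb E[H;H>x]$. Hence $\limsup\delta x_\varepsilon\le\max(\Omega,2\sigma)$ for every $\varepsilon$. In contrast, $\delta q_\varepsilon$ converges to a gamma quantile, which grows like $\log(1/\varepsilon)$.

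## V. SLO-Aware Resource Allocation

**Theorem 3.** *Fix the workload, $\Omega$, $\tau$, and $\varepsilon\in(0,1)$, and let $\lambda\to\infty$. Under the assumptions of Theorem 2(a), (b), and (c), respectively,*

$$\begin{aligned}
&\text{(a)}\quad \Delta^\star(\lambda)\to\frac{\sigma Q}{m\tau},\\
&\text{(b)}\quad \Delta^\star(\lambda)\sim\sigma\Big(\frac{Q}{m\tau}\Big)^{a-1}(\lambda\mathbb EH)^{2-a},\\
&\text{(c)}\quad \Delta^\star(\lambda)\asymp\lambda^{\chi},\qquad\chi=1-\frac1\kappa=\frac{1+\gamma-a}{1-a(1-\gamma)}.
\end{aligned}$$

*Here $Q$ is the $(1-\varepsilon)$-quantile of $\mathsf G_{1+\Omega m/\sigma}$ in (a), and of $\mathsf M_{a-1}$ in (b).*

*Proof.* Set $\kappa=1$ in (a) and $\kappa=1/(a-1)$ in (b). In all cases put $\chi=1-1/\kappa<1$. Write $\Delta=C-\lambda\mathbb EH=\delta C$. Along any sequence with $\Delta/\lambda^\chi\to z\in[0,\infty)$, we have $\delta\to0$ and

$$\delta^\kappa C\tau=\tau\Delta^\kappa C^{1-\kappa}\to\tau z^\kappa(\mathbb EH)^{1-\kappa}.$$

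In (a) and (b), Theorem 2 shows that $\Pr(R>\tau)$ converges to a continuous function of $z$ that decreases strictly from one to zero. Let $z^\star$ be the point where it equals $\varepsilon$. Every $z>z^\star$ is eventually feasible, and no feasible sequence has a limit point below $z^\star$. Hence $\Delta^\star/\lambda^\chi\to z^\star$, and solving for $z^\star$ gives the formulas.

In (c), tightness of $\delta^\kappa CR$ makes all sufficiently large $z$ eventually feasible. Tightness of the reciprocal excludes all limit points in a neighborhood of zero. ∎

**Corollary 1.** *Assume full attention and independent $L_{\rm i}$ and $L_{\rm o}$, with $\Pr(L_{\rm i}>x)\asymp x^{-\alpha}$ and $\Pr(L_{\rm o}\ge j)\sim cj^{-\beta}$, where $c>0$, $\alpha>1$, and $\beta>2$. An index of $\infty$ is allowed and means that all moments are finite. If $\beta\ne3$ and $\min(\alpha,\beta/2)\ne2$, then $\Delta^\star(\lambda)\asymp\lambda^\chi$, where $\chi$ is as follows.*

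| Region | Exponent $\chi$ |
|---|---|
| $\beta>4$ and $\alpha>2$ | $0$ |
| $\beta>3$ and $\min(\alpha,\beta/2)<2$ | $2-\min(\alpha,\beta/2)$ |
| $2<\beta<3$ and $\alpha\ge\beta/2$ | $1/(\beta-1)$ |
| $2<\beta<3$ and $\alpha<\beta/2$ | $(\beta-1-\alpha)/(1-\alpha(3-\beta))$ |

*Proof.* Put $a=\min(\alpha,\beta/2)$, and note that

$$\max(L_{\rm i},L_{\rm o}^2/2)\le H\le L_{\rm i}L_{\rm o}+L_{\rm o}^2.$$

If $a>2$, then $\mathbb EH^2<\infty$ and Theorem 3(a) applies. If $a<2$, conditioning on $L_{\rm o}$ gives $\Pr(L_{\rm i}L_{\rm o}>x)\lesssim x^{-a}\mathbb EL_{\rm o}^a$, so $\Pr(H>x)\asymp x^{-a}$. Also, $\phi_j$ is proportional to $(\mathbb EL_{\rm i}+j)\Pr(L_{\rm o}\ge j)$. Theorem 3(c) therefore applies with $\gamma=\min(1,\beta-2)$. ∎

## VI. Insights

### A. The Tax as a Fixed Cost

Log-normal inputs and geometric outputs fall under Theorem 3(a). For these workloads the tax does not grow with the traffic, and a square-root safety margin is asymptotically wasteful.

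As an illustration, take LLaMA 3.1 8B as in [1], with 128 KiB per cached token and $\Omega\approx1.22\times10^5$. Let inputs have mean 1024 and coefficient of variation 1.25, and let outputs be independent of the inputs and geometric with mean 256. Then $\sigma/m\approx2.4\times10^3$, and the gamma shape is about 52. For $\tau=40$ ms and $\varepsilon=0.05$, the limiting tax is about 0.5 TB/s, or a quarter of the bandwidth of one A100 device. This figure is an evaluation of the formula and has not been measured.

### B. Impact of Output Lengths

Under full attention, the stability threshold involves the second moment of the output length. This is the quadratic effect identified in [1]. The limiting tax involves the third and fourth moments as well, through $m$ and $\sigma$. Two workloads with the same stability threshold can therefore have taxes of different orders.

The exponent is also not monotone in the output tail. For $\alpha=1.2$, it equals $0.8$ when $\beta>3$, falls to $5/7$ at $\beta=2.4$, and tends to one as $\beta\downarrow2$. Intuitively, long outputs spread the work that follows a large prompt over many iterations. This lowers the peak response until the outputs themselves become the dominant cause of congestion.

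### C. Isolating Long Prompts

In the setting of Corollary 1 with $1<\alpha<2$ and $\beta>4$, a single pool pays a tax of order $\lambda^{2-\alpha}$. Choose $\ell$ with $\Pr(L_{\rm i}>\ell)\le\varepsilon/2$, and send the longer prompts to a second pool with any fixed positive surplus. Both arrival streams are Poisson. By Theorem 3(a), the first pool attains violation probability $\varepsilon/2$ with a bounded tax. The overall SLO is thus met with a bounded total tax, although the diverted requests receive no latency guarantee.

## VII. Conclusion

We analyzed bandwidth-bound continuous batching with Poisson arrivals and no batch cap. For every workload, a linear response determines the upper quantiles of the iteration time seen by arrivals, within the factors stated in Theorem 1. The per-request SLO tax converges to a constant for finite-variance work and grows as an explicit power of the traffic for the heavy-tailed workloads considered. When $m=\infty$, we obtained the order of the tax but not its leading constant. The boundary cases of Corollary 1, binding batch caps, compute-bound iterations, and non-Poisson input from congested upstream stages are not covered.

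## Appendix A. Transforms and Pruning

We prove Lemma 1 in a more general form. For each $j\ge1$, choose a measurable set $B_j$ of profiles, and put $B_0=\emptyset$. *Mark* each request that arrives in iteration $-j$ with $h\in B_j$. Delete the marked requests and their descendants, and let $\tilde X_n$ be the remaining load. Define

$$v_j=f_j+r\,\mathbb E\big[1-e^{-(h*v)_j};\,h\notin B_j\big].\tag{5}$$

This is a recursion, because $h_0=0$. We claim that

$$\mathbb E\exp\Big(-\sum_jf_j\tilde X_{-j}\Big)=\exp\Big(-\Omega\sum_jv_j\Big)\tag{6}$$

for finitely supported $f\ge0$. The same holds for $f\le0$ whenever all $v_j$ are finite.

Start the system empty at iteration $-k$. Let $\mathcal F_j$ record the requests that arrive before iteration $-j$. For $l\le j$, let $\tilde X_{-l|j}$ be $\Omega$ plus the contributions to iteration $-l$ from the retained requests among them. We show by induction on $j\le k$ that

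$$\mathbb E\Big[e^{-\sum_{l\le j}f_l\tilde X_{-l}}\,\Big|\,\mathcal F_j\Big]=e^{-\sum_{l\le j}v_l\tilde X_{-l|j}}.$$

The case $j=0$ is immediate. Given $\mathcal F_j$, the retained arrivals in iteration $-j$ form a Poisson process with intensity $r\tilde X_{-j}\Pr(dh)$ on the complement of $B_j$. Each of them adds $(h*v)_j$ to the sum in the exponent at stage $j-1$. The Poisson exponential formula therefore produces the factor $e^{-(v_j-f_j)\tilde X_{-j}}$, which completes the induction.

At $j=k$, every $\tilde X_{-l|k}$ equals $\Omega$. This gives (6) for the system started at $-k$, with sums restricted to $j\le k$. Letting $k\to\infty$ proves (6) by monotonicity. Lemma 1 is the case in which all $B_j$ are empty. ∎

We record three further facts.

*Deleted load.* Define

$$\tilde U_j=(\mathbf 1_0)_j+r\,\mathbb E[(h*\tilde U)_j;\,h\notin B_j],\qquad d_j=r\,\mathbb E[(h*\tilde U)_j;\,h\in B_j].$$

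Differentiating the finite-horizon form of (6) at $f=0$ and letting $k\to\infty$ gives $\mathbb E\tilde X_0=\Omega\|\tilde U\|$. Since $\tilde U=\mathbf 1_0+\rho\,\phi*\tilde U-d$, we obtain

$$\tilde U=U-U*d,\qquad \mathbb E[X_0-\tilde X_0]=\mu\|d\|.\tag{7}$$

*First marked requests.* Call a marked request *first* if it has no marked ancestor. By Poisson splitting, given the pruned system, the number of first marked requests in iteration $-j$ is Poisson with mean $r\tilde X_{-j}\Pr(h\in B_j)$. The families of these requests account for all of $X_0-\tilde X_0$.

*Rearrangement.* For $z>0$, the finite set $\{j:y_j>z\}$ maximizes the sum of $y$ among sets of its size. Hence, for every $n\ge0$,

$$\sum_{j:\,y_j>z}y_{j-n}\le\sum_{j:\,y_j>z}y_j.\tag{8}$$

## Appendix B. Upper Bounds in Theorem 1

Assume $x\ge\mu$ and $A(x)\le1/4$, and put $\theta=1/(4x)$. As in [17], we separate large contributions and bound an exponential moment of the remainder. Because of the feedback, the pruning rule is constructed together with that moment. Set

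$$w_0=\theta,\qquad B_j=\{h:(h*w)_j>1\},\qquad w_j=r\,\mathbb E\big[e^{(h*w)_j}-1;\,h\notin B_j\big]\quad(j\ge1).$$

Applying (6) with $f=-\theta\mathbf 1_0$ gives $\mathbb Ee^{\theta\tilde X_0}=e^{\Omega\|w\|}$.

### A. The Exponential Moment

Let $\xi_j=r\,\mathbb E[(h*w)_j^2;\,h\notin B_j]$ and $\pi=(\theta\mathbf 1_0+\xi)/(2\theta)$. Since $e^z-1\le z+z^2$ on $[0,1]$, we have $w\le2\theta\pi+\rho\,\phi*w$. Consequently,

$$w\le2\theta\,U*\pi,\qquad h*w\le\frac{y*\pi}{2x}.\tag{9}$$

We claim that $\|\pi\|\le1$. Let $F(z)=z^2$ on $[0,1]$ and $F(z)=2z-1$ for $z>1$. This function is convex and increasing, with $F(0)=0$ and $F(z/2)\le\min(z,z^2)$.

Suppose that $\sum_{l<n}\xi_l\le\theta$, so that $\sum_{l<n}\pi_l\le1$. For $j\le n$, the value $(y*\pi)_j$ involves only $\pi_l$ with $l<n$. Jensen's inequality gives

$$\sum_{j\le n}\xi_j\le r\sum_{j\le n}\mathbb EF\Big(\frac{(y*\pi)_j}{2x}\Big)\le r\sum_j\mathbb EF\Big(\frac{y_j}{2x}\Big)\le\frac{A(x)}x\le\theta.$$

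The claim follows by induction.

Now (9) yields $\Omega\|w\|\le\mu/(2x)\le1/2$. Hence $\mathbb E[e^{\theta\tilde X_0}-1]\le0.65\,\mu/x$. Since $z/(e^{\theta z}-1)$ is decreasing,

$$\mathbb E[\tilde X_0;\,\tilde X_0>tx]\le\frac{0.65\,\mu t}{e^{t/4}-1}\le3\mu e^{-t/8}.\tag{10}$$

The last step uses $e^{t/4}-1=2e^{t/8}\sinh(t/8)\ge(t/4)e^{t/8}$.

### B. The Deleted Requests

For a fixed profile, let $S=\{j:h\in B_j\}$ and $\Lambda=\sum_j(y_j-x)^+$. By (9), we have $(y*\pi)_j>2x$ on $S$. Jensen's inequality gives

$$x|S|\le\sum_j\big((y*\pi)_j-x\big)^+\le\Lambda.$$

It follows that $\sum_{j\in S}y_j\le x|S|+\Lambda\le2\Lambda$. Now use $r\,\mathbb E\Lambda\le J(x)$, $\tilde U\le U$, and (7) to obtain

$$r\sum_j\Pr(h\in B_j)\le\frac{J(x)}x,\qquad \mathbb E[X_0-\tilde X_0]\le2\mu J(x).\tag{11}$$

### C. A Mixed Moment

Since $e^z-1\ge z$, induction gives $\theta\tilde U\le w$. Thus

$$(h*\tilde U)_j\le\min(y_j,4x)\qquad\text{if }h\notin B_j.\tag{12}$$

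Fix $n\ge1$ and take $f=z_1\mathbf 1_0+z_2\mathbf 1_n$ in (5), with $z_1,z_2>0$. Write

$$v^{(1)}=\partial_{z_1}v,\qquad v^{(2)}=\partial_{z_2}v,\qquad v^{(12)}=-\partial_{z_1}\partial_{z_2}v.$$

Differentiating (5) gives $0\le v^{(1)}\le\tilde U$ and $0\le v^{(2)}_j\le U_{j-n}$, as well as

$$v^{(12)}_j=r\,\mathbb E\Big[e^{-(h*v)_j}\big\{(h*v^{(12)})_j+(h*v^{(1)})_j(h*v^{(2)})_j\big\};\,h\notin B_j\Big].$$

These differentiations are justified inductively, since by (12) each integrand is at most a constant multiple of $H$. Sum over $j$, use (12), and integrate (8) over $0<z<4x$. This gives

$$\delta\|v^{(12)}\|\le r\sum_j\mathbb E[\min(y_j,4x)\,y_{j-n}]\le4xA(4x)\le x.$$

Differentiate the finite-horizon form of (6) in $z_1$ and $z_2$. Letting $z_1,z_2\downarrow0$ and then $k\to\infty$, we get

$$\mathbb E[\tilde X_0\tilde X_{-n}]\le\mu^2+\mu x\le2\mu x.$$

Let $E$ be the event that some request is marked. On $E$ there is a first marked request, so (11) gives

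$$\mathbb E[\tilde X_0;E]\le\sum_{n\ge1}r\Pr(h\in B_n)\,\mathbb E[\tilde X_0\tilde X_{-n}]\le2\mu J(x).\tag{13}$$

### D. Completion of the Proof

Outside $E$ we have $X_0=\tilde X_0$. Therefore

$$\mathbb E[X_0;\,X_0>tx]\le\mathbb E[\tilde X_0;\,\tilde X_0>tx]+\mathbb E[X_0-\tilde X_0]+\mathbb E[\tilde X_0;E].$$

Combining (10), (11), and (13) and dividing by $\mu$ proves (3).

For the quantile bound, take $\hat x>x_{\varepsilon/8}$. The integral formula for $A$ gives

$$A(5\hat x)\le\tfrac15A(\hat x)+J(\hat x)\le\tfrac15+\tfrac1{80}<\tfrac14.$$

Apply (3) with $x=5\hat x$ and $t=8\log(6/\varepsilon)$. The right side is at most $\varepsilon$. Letting $\hat x\downarrow x_{\varepsilon/8}$ completes the proof. ∎

## Appendix C. Lower Bounds in Theorem 1

### A. One Large Response

Prune with $B_j=\{h:y_j>x\}$. By (7), we have $y=h*\tilde U+y*d$. Sum this identity over $\{j:y_j>x\}$, take expectations, and multiply by $r$. Using (8), we obtain

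$$J(x)\le\|d\|+\|d\|J(x).$$

Let $Z$ be the load at iteration $0$ of the family of a first marked request. Given its profile and its arrival iteration $-j$, the mean of $Z$ is $y_j>x$. The event $\{Z\le\eta x\}$ contributes at most $\eta y_j$ to this mean. Summing over the first marked requests gives

$$\mathbb E[X_0;\,X_0>\eta x]\ge(1-\eta)\,\mathbb E[X_0-\tilde X_0]=(1-\eta)\mu\|d\|.$$

Together, the two displays prove (4).

### B. Many Moderate Responses

We show that

$$A(x)>1\quad\text{implies}\quad\Pr{}^*(X_0>x/10)>0.12.\tag{14}$$

Let $g(z)=e^{-z}-1+z$ for $z\ge0$. This function is convex, increasing, and 1-Lipschitz. Also, $g(z)/z^2$ decreases and $g(z)/z$ increases, so $g(z)\ge\min(z,z^2)/e$. The recursion of Lemma 1 can be written as

$$v=f+\rho\,\phi*v-\zeta,\qquad \zeta_j=r\,\mathbb Eg\big((h*v)_j\big).\tag{15}$$

In particular, $0\le v=U*(f-\zeta)\le U*f$.

Take $f=\theta\mathbf 1_0$ with $\theta=1/x$, and put $\nu=\|\zeta\|/\theta$. Summing (15) gives $\delta\|v\|=(1-\nu)\theta$, so $\nu<1$. Convolving $v=\theta U-U*\zeta$ with $h$ expresses $\theta y_j$ as a convex combination:

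$$\theta y_j=(1-\nu)\frac{(h*v)_j}{1-\nu}+\sum_l\frac{\zeta_l}{\theta}\,\theta y_{j-l}.$$

Let $D=r\sum_j\mathbb Eg(\theta y_j)$, which is finite. By convexity, and because $g(cz)\le c^2g(z)$ for $c\ge1$,

$$D\le\frac{\|\zeta\|}{1-\nu}+\nu D.$$

Hence

$$\frac{\nu}{(1-\nu)^2}\ge\frac D\theta\ge\frac{A(x)}e>\frac1e,$$

which forces $\nu>0.22$.

The function $K(\theta)=-\log\mathbb Ee^{-\theta X_0}=\Omega\|v\|$ is concave and vanishes at zero. Therefore

$$\mathbb E^*e^{-\theta X_0}=\frac{K'(\theta)e^{-K(\theta)}}{\mu}\le\frac{K(\theta)}{\mu\theta}=1-\nu.$$

Since $\mathbb E^*[1-e^{-X_0/x}]\le0.1+\Pr^*(X_0>x/10)$, this proves (14).

### C. Completion of the Proof

Let $0<x<x_{2\varepsilon}$. At least one of the following three cases occurs.

- If $x<\mu$, then $\Pr^*(X_0\le x/10)\le x/(10\mu)<0.1$.
- If $A(x)>1$, then (14) applies.
- If $J(x)>2\varepsilon$, then (4) gives $\Pr^*(X_0>x/10)\ge1.8\varepsilon/(1+2\varepsilon)\ge1.5\varepsilon$.

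In each case $\Pr^*(X_0>x/10)>\varepsilon$, so $q_\varepsilon\ge x/10$. Letting $x\uparrow x_{2\varepsilon}$ completes the proof. ∎

## Appendix D. Limit Laws in Theorem 2

### A. From Iterations to Requests

**Lemma 2.** *Fix the workload and $\Omega$, and let $\delta\to0$ and $M\to\infty$.*

1. *If, for every $n$, $(X_0,\dots,X_n)/M\Rightarrow(\Xi,\dots,\Xi)$ under $\Pr^*$, then $CR/M\Rightarrow\Xi$.*
2. *If $X_0/M$ is tight under $\Pr^*$, then $CR/M$ is tight.*
3. *If $M/X_0$ is tight under $\Pr^*$, then $M/(CR)$ is tight.*

*Proof.* Given the earlier arrivals, the requests of iteration $0$ and their families form a Poisson process of total intensity $rX_0$. By the Mecke formula, a typical request sees the process $(X_n)$ under $\Pr^*$, plus its own independent family. Its token times are thus $(X_j+Z_j)/C$ for $1\le j\le L_{\rm o}$, where $Z_j\ge0$ and $\mathbb EZ_j=\mathbb Ey_j\le\mathbb EH$.

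Hence $Z_j/M\to0$ in probability. The law of $L_{\rm o}$ is fixed, so we may restrict to $L_{\rm o}\le n$ with an arbitrarily small error. We can choose such an $n$ with $\Pr(L_{\rm o}\ge n)>0$. This proves part 1.

For part 2, the events $\{X_j>z\}$ and $\{X_0>z\}$ have the same stationary probability. Therefore $\mathbb E[X_0;X_j>z]\le\mathbb E[X_0;X_0>z]$, and a union bound over $j\le n$ applies.

For part 3, $\min_{1\le j\le n}X_j$ is at least the number of arrivals in iteration $0$ with output length at least $n$. Given $X_0$, this number is Poisson with mean $rX_0\Pr(L_{\rm o}\ge n)$, also under $\Pr^*$. Since $r\to1/\mathbb EH$ and $X_0\to\infty$ in probability, Chebyshev's inequality proves the claim. ∎

### B. Proof of Theorem 2(a) and (b)

In case (a), set $a=2$. Here $m<\infty$, because $\sum_jjh_j\le L_{\rm o}H\le H^2$. In both cases put $M=\delta^{-1/(a-1)}$ and $G(z)=r\,\mathbb Eg(zH)$. Then

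$$MG(z/M)/\delta\to\sigma z^a\qquad(z\ge0).\tag{16}$$

In (a), this follows by dominated convergence. In (b), it follows from the identities

$$\mathbb Eg(zH)=\int_0^\infty(1-e^{-t})\Pr(H>t/z)\,dt,\qquad\int_0^\infty(1-e^{-t})t^{-a}\,dt=\frac{\Gamma(2-a)}{a-1}.$$

Fix $p=(p_0,\dots,p_n)$ with positive entries, and let $\vartheta=\|p\|$. Take $f=p/M$ in (15), and define

$$V=Mv,\qquad b=\delta\,\phi*V+M\zeta,\qquad W_j=\vartheta-\sum_{i\le j}b_i.$$

Then $V-\phi*V=p-b$, so $V=u*(p-b)$. Since $V$ is nonnegative and summable, it follows that

$$0\le V\le\vartheta,\qquad\|b\|=\vartheta,\qquad0\le b_j\le\delta\vartheta+MG(\vartheta/M)=O(\delta).$$

For $j\ge n$ and any $l\ge1$,

$$\Big|V_j-\frac{W_j}m\Big|\le\vartheta\max_{i\le n}\Big|u_{j-i}-\frac1m\Big|+O(l\delta)+\vartheta\sup_{k\ge l}\Big|u_k-\frac1m\Big|.$$

By the Arzelà–Ascoli theorem, every sequence $\delta\to0$ has a subsequence along which $W_{\lfloor t/\delta\rfloor}$ converges locally uniformly. The limit $W(t)$ is Lipschitz, with $W(0)=\vartheta$. By the last display and (R1), $V_{\lfloor t/\delta\rfloor}\to W(t)/m$ locally uniformly on $t>0$.

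To identify the limit, fix $0<\eta<t$ and put $j=\lfloor t/\delta\rfloor$. Let $H^{>}=\sum_{i>\eta/\delta}h_i$. Then

$$\big|(h*V)_j-HW(t)/m\big|\le\omega H+\vartheta H^{>},$$

where $\omega$ is deterministic and $\limsup_{\delta\to0}\omega=O(\eta)$. Since $m<\infty$, we have $\mathbb EH^{>}=o(\delta)$. Since $g$ is increasing and 1-Lipschitz,

$$MG\Big(\frac{(W(t)/m-\omega)^+}{M}\Big)-o(\delta)\le M\zeta_j\le MG\Big(\frac{W(t)/m+\omega}{M}\Big)+o(\delta).$$

Use (16), and then let $\eta\downarrow0$. This gives $M\zeta_j/\delta\to\sigma(W(t)/m)^a$. Also $(\phi*V)_j\to W(t)/m$. Bounded convergence in the definition of $W_j$ now yields

$$W'=-W/m-\sigma(W/m)^a,\qquad W(0)=\vartheta.$$

This equation has a unique solution, which decreases to zero. Hence the convergence holds without passing to a subsequence.

Next, $\delta\|V\|=\delta\sum_j(\phi*V)_j$, and the terms with $j>t/\delta$ contribute at most $W_{\lfloor t/\delta\rfloor}$. Therefore

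$$\delta\|V\|\to\int_0^\infty\frac{W(t)}m\,dt=\int_0^\vartheta\frac{dz}{1+\sigma(z/m)^{a-1}}=:\Psi(\vartheta).$$

By Lemma 1, $\delta\|V\|$ is a concave differentiable function of $p$. Its limit is differentiable, so its partial derivatives converge to $\Psi'(\vartheta)$. Differentiating the identity of Lemma 1 and using stationarity gives

$$\mathbb E^*\exp\Big(-\sum_{j=0}^n\frac{p_jX_{n-j}}M\Big)=\frac{\partial(\delta\|V\|)}{\partial p_n}\exp\Big(-\frac{\Omega\,\delta\|V\|}{\delta M}\Big).$$

In (a), we have $\delta M=1$, and the limit is $(1+\sigma\vartheta/m)^{-1-\Omega m/\sigma}$. In (b), we have $\delta M\to\infty$, and the limit is $1/(1+\sigma(\vartheta/m)^{a-1})$.

Both limits depend on $p$ only through $\vartheta$. By the continuity theorem for Laplace transforms, $(X_0,\dots,X_n)/M$ converges to a vector with equal coordinates and the required law. Lemma 2 transfers the limit to $CR$. ∎

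## Appendix E. Proof of Theorem 2(c)

Put $s=\lceil\delta^{-1/\gamma}\rceil$. Under either assumption on $\phi$,

$$u_j\lesssim(j+1)^{\gamma-1},\qquad\sum_j\phi_j\min(1,j/s)\lesssim s^{-\gamma}\le\delta.\tag{17}$$

The first bound uses (R2) when $\gamma<1$.

If $\gamma<1$, then $H\ge L_{\rm o}^2/2$ gives

$$n^{-\gamma}\lesssim\sum_{j>n}\mathbb Eh_j\le\mathbb E[H;\,H>n^2/2]\lesssim n^{2-2a},$$

so $a\le1+\gamma/2$. It follows that $a(1-\gamma)<1$ and $\kappa>1$. Both inequalities are immediate if $\gamma=1$.

### A. Upper Bound

Full attention gives $\max_ih_i\le2H/L_{\rm o}$. If $j\ge2L_{\rm o}$, then $y_j\le H\max_{l\ge j/2}u_l$. If $j<2L_{\rm o}$, then $y_j\le(4H/j)\sum_{l<j}u_l$. In either case, (17) yields

$$y_j\lesssim Hj^{\gamma-1}.$$

The tail assumption implies that $\mathbb E[H\min(1,zH)]\lesssim z^{a-1}$ for all $z>0$. Split the sum defining $A$ at $s$, and use $\|y\|=H/\delta$ on the second part. We obtain

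$$A(x)\lesssim x^{1-a}\sum_{j\le s}j^{-a(1-\gamma)}+\frac1\delta\Big(\frac{s^{\gamma-1}}x\Big)^{a-1}\lesssim\frac{s^{1-a(1-\gamma)}}{x^{a-1}}\asymp\Big(\frac{\delta^{-\kappa}}x\Big)^{a-1}.$$

Since $J\le A$ and $\kappa>1$, we have $x_\varepsilon=O(\delta^{-\kappa})$ for each fixed $\varepsilon$. By Theorem 1, $\delta^\kappa X_0$ is tight under $\Pr^*$.

### B. Lower Bound

Let $S_k$ be a sum of $k$ independent variables with law $\phi$. By (17), there is a constant $c_0\ge1$ such that

$$\Pr(S_k>s)\le k\,\mathbb E\min(1,S_1/s)\le c_0k\delta.$$

For $0\le k\le1/(2c_0\delta)$, both $\rho^k$ and $\Pr(S_k\le s)$ are at least $1/2$. Hence $\sum_{j\le s}U_j\ge c_1/\delta$, where $c_1=1/(8c_0)$.

Put $H'=\sum_{j\le s}h_j$. Then $\sum_{j\le2s}y_j\ge c_1H'/\delta$, and (17) gives $\mathbb E[H-H']\le c_2\delta$ for a constant $c_2$. For $z>0$ and $x=c_1z/(2s\delta)$,

$$\sum_{j:\,y_j>x}y_j\ge\Big(\sum_{j=1}^{2s}(y_j-x)\Big)^+\ge\frac{c_1}\delta(H'-z)^+.$$

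The tail assumption gives $\mathbb E(H-z)^+\ge c_3z^{1-a}$ for some $c_3>0$ and all large $z$. Fix $N$ and take $z=(N\delta)^{-1/(a-1)}$. For small $\delta$, we obtain

$$J(x)\ge rc_1(c_3N-c_2),\qquad x\asymp N^{-1/(a-1)}\delta^{-\kappa}.$$

Since $r\to1/\mathbb EH$, taking $N$ large and $\eta$ small makes the right side of (4) arbitrarily close to one. Thus $1/(\delta^\kappa X_0)$ is tight under $\Pr^*$. Lemma 2, with $M=\delta^{-\kappa}$, transfers both tightness statements to $CR$. ∎
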